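\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\mathcal F}}
\def\I{{\mathcal I}}
\def\R{{\mathbb R}}
\def\L{{\mathbb L}}
\def\1{{\bf 1}}
\def\re{{\rm Re}\,}
\def\up#1{\lceil #1\rceil}

\begin{document}

\begin{center}
\Large\bf When Optimal Investment Thresholds\\ Force the Markov Property
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the perpetual investment problem with payoff $(X_\tau-c)^+$, where $X$ is an adapted process on an open interval that can always reach any higher level. Suppose that, for every cost $c$ and every discount rate $\rho$ in a set $\Lambda$ with $\inf\Lambda>0$, one constant threshold is optimal from all stopping times. We determine when this forces $X$ to be a time-homogeneous strong Markov process. For continuous $X$ it does so exactly when $\Lambda$ contains at least two rates. If the payoff is multiplied by a continuous positive supermartingale, as with a random cost, the corresponding number is three. For $X$ without upward jumps the exact condition is $\sum_{\rho\in\Lambda}1/\rho=\infty$. If upward jumps are allowed, no set of rates is enough. In the positive cases the thresholds determine the transition function. For continuous $X$ and unbounded $\Lambda$, the Markov property already follows if the optimal stopping regions are totally ordered by inclusion.
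\end{abstract}

{\bf 1. Introduction.}\quad Let $(\Omega,\F,\{\F_t\},\P)$ satisfy the usual conditions. Let $X_t$, $t\ge0$, be an adapted right-continuous process whose values and left limits lie in $\I=\,]l,r[$, where $-\infty\le l<r\le\infty$. We regard $X$ as the value of a project. It is not assumed to be Markov, or to be a semimartingale.

For a stopping time $S$ we write $\E_S$ for the expectation given $\F_S$. Statements involving $S$ are meant a.s.\ on $\{S<\infty\}$. The \emph{threshold stopping times} are
$$
\tau_p^S=\inf\{t\ge S:\ X_t\ge p\},\qquad l\le p<r .
$$
Throughout, we assume a one-sided form of regularity: for all $p\in\I$ and all $S$,
\begin{equation}\label{reg}
\P\big(\inf\nolimits_t X_t<p\big)>0,\qquad \P(\tau_p^S<\infty\mid\F_S)>0 .
\end{equation}

Let $D$ be a strictly positive right-continuous supermartingale. For $\tau\ge S$ put $D^\rho_{S,\tau}=e^{-\rho(\tau-S)}D_\tau/D_S$, with the value $0$ if $\tau=\infty$. The investment problem with cost $c$ and discount rate $\rho>0$, started at time $S$, is
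\begin{equation}\label{prob}
\E_S\,D^\rho_{S,\tau}(X_\tau-c)^+\ \to\ \operatorname*{ess\,sup}_{\tau\ge S}.
\end{equation}
The main case is $D\equiv1$. A general $D$ allows for a stochastic discount factor or a random cost. In the latter case $X$ is the ratio of the project value to a cost index, as in \cite{MS}. We call the pair $(X,D)$ a \emph{model}.

A number $\rho>0$ is a \emph{threshold rate} if for every real $c<r$ there is a nonrandom level $p=p_\rho(c)\in[l,r[$ such that, for every $S$, the time $\tau_p^S$ is optimal in (\ref{prob}) and has finite value. Optimality for every $S$ replaces the usual optimality for every initial point. If $l=0$ and $e^{-\rho t}D_tX_t$ is a supermartingale, only positive costs need checking, since for $c\le0$ it is optimal to stop at once.

A model is \emph{Markov} if there are sub-Markov Borel kernels $P_t$ on $\I$ such that
\begin{equation}\label{markov}
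\E_S\,D^0_{S,S+t}f(X_{S+t})=P_tf(X_S)
\end{equation}
for all $S$, all $t\ge0$ and all bounded Borel $f$. For $D\equiv1$ this says that $X$ is a time-homogeneous strong Markov process with respect to $\{\F_t\}$.

Threshold strategies are normally derived from a one-dimensional Markov model. We study the opposite implication, and find exactly which sets of threshold rates force (\ref{markov}).\\

{\bf 2. Background.}\quad For one-dimensional diffusions, Arkin and Slastnikov \cite{AS13} gave necessary and sufficient conditions for a threshold to be optimal from all initial points. See also \cite{Vil,CM}, and \cite{CST} for Markov processes with jumps. In \cite{AS15} they asked which underlying processes lead to a threshold investment rule, and answered the question within the class of one-dimensional diffusions. Their variational approach \cite{AS08} looks for the stopping region in a prescribed family of sets, and applies in any dimension. For sums of geometric Brownian motions the natural family of half-spaces fails in general \cite{CI}. This leaves open how far threshold rules, or one-parameter families of rules, extend beyond one-dimensional Markov models.

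The closest work concerns inverse problems. Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH}, Hobson and Klimmek \cite{HK} and Klimmek \cite{Kl} recover a diffusion from perpetual option values or exercise levels. Vidmar \cite{Vid} asks whether first passage laws determine a Markov process, and proves that they do for several classes with one-sided jumps. In these papers the Markov property is a hypothesis. Here it is the conclusion. In this respect our result is closer to the martingale characterizations of diffusions in \cite{Arb}.

The numbers two and three have a simple explanation. Each threshold rate gives one linear relation among the drift of $X$, its variance and the drift of $D$. This is not a proof, because the coefficients need not exist and the linear system may degenerate. We work with occupation measures instead. With jumps the unknown is a whole jump kernel, and we need a completeness theorem for first passage transforms.

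Section 3 contains two preparatory lemmas. The main theorem is proved in Section 4. Section 5 treats one-parameter families of stopping regions, and Section 6 gives the examples that show sharpness.\\

{\bf 3. Threshold stopping times and occupation measures.}\quad In this section $X$ has no upward jumps. Then $X_{\tau_p^S}=p\vee X_S$ when $\tau_p^S<\infty$. Also $\tau_p^S\uparrow\infty$ as $p\uparrow r$.

For $x\in\I$ let $S_x$ be the first passage time to $x$ after the first entrance into $]l,x[$. By (\ref{reg}), $S_x$ is finite with positive probability, and then $X_{S_x}=x$.

The first lemma adapts the envelope argument used for diffusions in \cite{EH,HK,Kl}. Its sufficiency part is the standard majorant argument of \cite{BL,DK}.
\medskip

{\sc Lemma 1.} {\it A number $\rho>0$ is a threshold rate if and only if there is a positive, strictly increasing, convex function $\psi=\psi_\rho$ on $\I$ such that $x-\psi(x)/\psi'(x+0)\to r$ as $x\uparrow r$ and, for all $S$ and all $z\in\I$,
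\begin{equation}\label{psi}
\E_S\,D^\rho_{S,\tau_z^S}=\psi(X_S)/\psi(z)\quad\mbox{on }\{X_S\le z\}.
\end{equation}
The thresholds $p_\rho(\cdot)$ determine $\psi_\rho$ up to a constant factor.}
\medskip

Applying (\ref{psi}) at the time $\tau\wedge\tau_z^S$ shows that, on $\{X_S\le z\}$,
\begin{equation}\label{mart}
N^\rho_t=D^\rho_{S,t}\psi_\rho(X_t),\ \ S\le t\le\tau_z^S,\ \mbox{ is a martingale closed by }\psi_\rho(z)D^\rho_{S,\tau^S_z}.
\end{equation}

{\it Proof.} \ \emph{Necessity.} Fix $S$ and put $y=X_S$. For rational $c<r$ write
$$
p(c)=p_\rho(c),\qquad m(c)=p(c)\vee y,\qquad q(c)=\E_SD^\rho_{S,\tau^S_{p(c)}}\in\,]0,1].
$$
By (\ref{reg}) the value $v(c)$ of (\ref{prob}) is positive, so $v(c)=(m(c)-c)q(c)$. Optimality gives, a.s.\ for all rational $c,c'<r$,
\begin{equation}\label{env}
v(c')\ge(m(c)-c')q(c).
\end{equation}
Hence $v$ extends to a positive decreasing convex function on $]{-\infty},r[$, with subgradient $-q(c)$ at each rational $c$.

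If $c<c'$, then $q(c)\ge q(c')$, and (\ref{env}) excludes $m(c)>m(c')$. Taking $S=S_y$ with $y$ close to $l$, we see that $p$ is nondecreasing on the rationals. Extend it monotonically to $]{-\infty},r[$. Now let $c$ tend to a point $s$ at which $v$ is differentiable and $p$ is continuous. This gives
\begin{equation}\label{ode}
p(s)\vee y-s=-v(s)/v'(s)\ge v(s)>0\quad\mbox{for a.e. }s<r.
\end{equation}

Next, $p(c)\to l$ as $c\to-\infty$. Otherwise $p(c)\ge z>y$ for all $c$ and some $y,z\in\I$. For $S=S_y$ we would have $y-c\le(p(c)-c)\,\E_SD^\rho_{S,\tau^S_z}$. This fails as $c\to-\infty$, because the last expectation is less than $1$.

So we can choose a rational $c_0$ with $p(c_0)\le y$, and then $v(c_0)=y-c_0$. By (\ref{ode}), $v(c)=V(X_S,c)$ with the nonrandom function
$$
V(y,c)=(y-c_0)\exp\Big(-\int_{c_0}^c\frac{ds}{p(s)\vee y-s}\Big).
$$
Put $k(y)=\sup\{s<r:\ p(s)<y\}$. This function is finite and nondecreasing, and $k(y)\to r$ as $y\uparrow r$. By (\ref{ode}) with $S=S_y$, we have $k(y)<y$. For $x<z<c$, Fubini's theorem gives
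$$
\log\frac{V(z,c)}{V(x,c)}
=\int_{-\infty}^c\!\Big(\frac1{p(s)\vee x-s}-\frac1{p(s)\vee z-s}\Big)ds
=\int_x^z\frac{dy}{y-k(y)} .
$$
Define $\log\psi$ as a primitive of $1/(y-k(y))$. For rational $c>z$ we have $p(c)>z$, so the tower property gives $V(X_S,c)=V(z,c)\,\E_SD^\rho_{S,\tau_z^S}$ on $\{X_S\le z\}$. This is (\ref{psi}).

For fixed $y$, the function $x\mapsto(x-k(y))/\psi(x)$, $x>k(y)$, has logarithmic derivative $1/(x-k(y))-1/(x-k(x))$. It is therefore maximal at $x=y$. Thus $\psi$ has a supporting line at every point and is convex. Finally, $x-\psi/\psi'=k$ a.e., which gives the limit at $r$.

\emph{Sufficiency.} Letting $z\uparrow r$ in (\ref{mart}) gives $\E_SD^\rho_{S,\tau}\psi(X_\tau)\le\psi(X_S)$ for all $\tau\ge S$. The function $x-\psi(x)/\psi'(x+0)$ is nondecreasing and right-continuous. Let $p$ be the infimum of the points at which it is at least $c$, and put $y=X_S\vee p$.

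The function $\psi$ has a subgradient $s>0$ at $y$ such that $\beta=y-c-\psi(y)/s\ge0$, with $\beta=0$ if $y=p$. Then $(x-c)^+\le\psi(x)/s+\beta$ on $\I$. So no stopping time yields more than $\psi(X_S)/s+\beta$, and $\tau_p^S$ yields exactly this amount. \quad$\Box$
\medskip

For $\alpha>0$ and $p\in\I$, define on $\{X_S<p\}$ a random measure on $]l,p[$ by
$$
\nu_{S,p}(f)=\E_S\int_S^{\tau_p^S}D^\alpha_{S,t}f(X_t)\,dt .
$$
Its mass is at most $1/\alpha$. If $\alpha\ne\rho$ are threshold rates, (\ref{mart}) and Fubini's theorem give
\begin{equation}\label{nu}
(\rho-\alpha)\,\nu_{S,p}(\psi_\rho)=\psi_\rho(p)\frac{\psi_\alpha(X_S)}{\psi_\alpha(p)}-\psi_\rho(X_S).
\end{equation}
If $D\equiv1$, this also holds for $\rho=0$ with $\psi_\rho\equiv1$.

Call a family of bounded functions \emph{complete} on $]l,p[$ if the only finite signed measure on $]l,p[$ that annihilates it is zero.
\medskip

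{\sc Lemma 2.} {\it Fix $\alpha>0$. Suppose that for each $p\in\I$ there are a complete sequence of Borel functions $f_n$ on $]l,p[$ and Borel functions $g_n$ such that $\nu_{S,p}(f_n)=g_n(X_S)$ on $\{X_S<p\}$ for all $S$ and $n$. Then the model is Markov, and these data determine $P_t$.}
\medskip

{\it Proof.} \ The map $\nu\mapsto(\nu(f_n))_n$ is Borel and injective on the finite measures. Its inverse is Borel by the Lusin--Souslin theorem \cite[Section 15]{Ke}. Hence $\nu_{S,p}$ is a Borel function of $X_S$ that does not depend on $S$. Letting $p\uparrow r$, we obtain a kernel $G$ with $\E_S\int_S^\infty D^\alpha_{S,t}f(X_t)dt=Gf(X_S)$ for all $S$. Iteration gives
$$
\E_S\int_0^\infty\frac{t^n}{n!}e^{-\alpha t}D^0_{S,S+t}f(X_{S+t})\,dt=G^{n+1}f(X_S),\qquad n\ge0.
$$
Define $P_tf(x)=\E[D^0_{S_x,S_x+t}f(X_{S_x+t})\mid S_x<\infty]$, and let $f$ be bounded and continuous. The functions $t^ne^{-\alpha t}$ span a dense subspace of $L^1(0,\infty)$, by uniqueness of Laplace transforms. So for every $w\in L^1$ the function $x\mapsto\int w(t)P_tf(x)dt$ is Borel and is determined by $G$, and
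$$
\E_S\int_0^\infty w(t)D^0_{S,S+t}f(X_{S+t})\,dt=\int_0^\infty w(t)P_tf(X_S)\,dt .
$$
A right-continuous positive supermartingale is right-continuous in $L^1$. Taking $w=n\1_{[t,t+1/n]}$ and letting $n\to\infty$, we obtain (\ref{markov}). \quad$\Box$\\

{\bf 4. Discount rates that force the Markov property.}\quad Let $\Lambda$ be a nonempty set of rates with $\inf\Lambda>0$. We say that $\Lambda$ \emph{forces the Markov property} in a class of models satisfying (\ref{reg}) if every model of the class for which all $\rho\in\Lambda$ are threshold rates is Markov.
\medskip

{\sc Theorem 1.} {\it

\emph{i)} Among models with continuous $X$ and $D\equiv1$, the set $\Lambda$ forces the Markov property if and only if it has at least two points.

\emph{ii)} Among models with continuous $X$ and $D$, it does so if and only if it has at least three points.

\emph{iii)} Among models in which $X$ has no upward jumps, it does so if and only if $\sum_{\rho\in\Lambda}1/\rho=\infty$. The same holds in the subclass with $D\equiv1$.

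\emph{iv)} If upward jumps are allowed, no $\Lambda$ forces the Markov property, even with $D\equiv1$.

In the positive cases of \emph{i)--iii)}, the thresholds $p_\rho(\cdot)$, $\rho\in\Lambda$, determine the kernels $P_t$ within the class.}
\medskip

{\bf Remark.} For $D\equiv1$, in the positive cases of i) and iii), Theorem 1 and Lemma 1 describe all processes for which every $\rho\in\Lambda$ is a threshold rate. They are the strong Markov processes of the class whose first passage functions $\psi_\rho$ are convex and satisfy the limit condition at $r$.
\medskip

Part iii) rests on the following result. It concerns the recovery of an initial law from a passage time law, a problem studied for Brownian motion in \cite{JKZ}.
\medskip

{\bf Proposition.} {\it Let $X$ have no upward jumps, and let $\inf\Lambda>0$ and $\sum_{\rho\in\Lambda}1/\rho=\infty$. Suppose that for every $\rho\in\Lambda$ the identity \emph{(\ref{psi})} holds with a positive continuous function $\psi_\rho$. Then $\{\psi_\rho:\rho\in\Lambda\}$ is complete on $]l,b[$ for every $b\in\I$.}
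\medskip

In both proofs we use, for $x<z$ in $\I$, the measure
$$
\pi_{x,z}(dt)=\E\big[D^0_{S,\tau_z^S};\ \tau_z^S-S\in dt\ \big|\ S<\infty\big],\qquad S=S_x .
$$
It is a nonzero sub-probability on $]0,\infty[$. We place the missing mass at $\infty$. Whenever (\ref{psi}) holds,
\begin{equation}\label{lap}
\hat\pi_{x,z}(\rho):=\int_{]0,\infty[}e^{-\rho t}\pi_{x,z}(dt)=\psi_\rho(x)/\psi_\rho(z).
\end{equation}

{\it Proof of Theorem 1.} \ The negative statements are proved by Examples 1--4 in Section 6.

For iii), choose $\alpha\in\Lambda$ and a countable subset of $\Lambda\setminus\{\alpha\}$ with divergent sum of reciprocals. By (\ref{nu}) and the Proposition, Lemma 2 applies.

We prove i) and ii) together. In case ii) let $\rho_0<\rho_1<\rho_2$ be threshold rates. In case i) let $\rho_1<\rho_2$ be threshold rates and put $\rho_0=0$. Write $\psi_i=\psi_{\rho_i}$, with $\psi_0\equiv1$ in case i). Take $\alpha=\rho_1$, and for $i=1,2$ put
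$$
\delta_i=\rho_i-\rho_{i-1},\qquad
\gamma_i(z)=\frac{\psi_i'(z-0)}{\psi_i(z)}-\frac{\psi_{i-1}'(z-0)}{\psi_{i-1}(z)} .
$$
By (\ref{lap}), the ratios $\psi_1/\psi_0$ and $\psi_2/\psi_1$ are strictly increasing. H\"older's inequality gives
$\hat\pi_{x,z}(\rho_1)^{\delta_1+\delta_2}\le\hat\pi_{x,z}(\rho_0)^{\delta_2}\hat\pi_{x,z}(\rho_2)^{\delta_1}$.
In case i) we also use $\hat\pi_{x,z}(0)\le1$. In both cases $\psi_1^{\delta_1+\delta_2}/(\psi_0^{\delta_2}\psi_2^{\delta_1})$ is nondecreasing. Taking left derivatives,
\begin{equation}\label{sign}
0\le\delta_1\gamma_2(z)\le\delta_2\gamma_1(z),\qquad z\in\I .
\end{equation}

Fix $S$ and $p$, and work on $\{X_S<p\}$ for times $S\le t\le\tau_p^S$. The processes $N^{\rho_i}$ of (\ref{mart}) are uniformly integrable martingales; in case i), $N^{\rho_0}\equiv1$. Hence $\psi_1(X)$ is a continuous semimartingale. So is $X$, because $\psi_1^{-1}$ is concave. For $z\in\,]l,p[$ put
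$$
h_z=\gamma_2(z)\frac{\psi_0}{\psi_0(z)}-\big(\gamma_1(z)+\gamma_2(z)\big)\frac{\psi_1}{\psi_1(z)}+\gamma_1(z)\frac{\psi_2}{\psi_2(z)},
\qquad f_z=h_z\1_{]l,z[}.
$$
Both $h_z$ and its left derivative vanish at $z$. Thus $f_z$ is a difference of convex functions, and its second derivative is the restriction of the measure $h_z''$ to $]l,z[$. The It\^o--Tanaka formula \cite[Chapter VI]{RY} gives $df_z(X)=\1_{\{X<z\}}dh_z(X)$. By the product rule,
$$
d\big(D^\alpha_{S,t}f_z(X_t)\big)=\1_{\{X_t<z\}}\,d\big(D^\alpha_{S,t}h_z(X_t)\big).
$$
Since $D^\alpha_{S,t}\psi_i(X_t)=e^{(\rho_i-\alpha)(t-S)}N^{\rho_i}_t$, the process
$$
D^\alpha_{S,t}f_z(X_t)+\int_S^tD^\alpha_{S,s}e_z(X_s)\,ds,
\qquad
e_z=\Big(\delta_1\gamma_2(z)\frac{\psi_0}{\psi_0(z)}-\delta_2\gamma_1(z)\frac{\psi_2}{\psi_2(z)}\Big)\1_{]l,z[},
$$
is a local martingale. Its first term is bounded in modulus by a constant times $e^{-\delta_1(t-S)}N^{\rho_0}_t$, and its second term has integrable variation. So it is a uniformly integrable martingale. The first term vanishes at $\tau_p^S$, including in the limit when $\tau_p^S=\infty$. Therefore
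\begin{equation}\label{ez}
\nu_{S,p}(e_z)=f_z(X_S).
\end{equation}

By (\ref{nu}), (\ref{ez}) and Lemma 2, it remains to show that $\psi_0$, $\psi_2$ and the $e_z$ with rational $z$ form a complete family on $]l,p[$. Let a finite signed measure $\eta$ annihilate them. Put $u=\psi_2/\psi_0$ and, for $l<z\le p$,
$$
A(z)=\int_{]l,z[}\psi_0\,d\eta,\qquad
J(z)=u(z)A(z)-\int_{]l,z[}\psi_2\,d\eta=\int_l^zu'(y)A(y)\,dy .
$$
The equation $\eta(e_z)=0$ reads
$$
\delta_2\gamma_1J=(\delta_2\gamma_1-\delta_1\gamma_2)\,uA
$$
at $z$. By left continuity it holds for all $z\in\,]l,p[$.

Where $\gamma_1>0$, this equation and (\ref{sign}) give $JA\ge0$. Where $\gamma_1=0$, (\ref{sign}) gives $\gamma_2=0$, so the left derivative $(\gamma_1+\gamma_2)u$ of $u$ vanishes. Hence $(J^2)'=2u'JA\ge0$ a.e.

On the other hand, $J(p)=u(p)\eta(\psi_0)-\eta(\psi_2)=0$. So $J\equiv0$ and $u'A=0$ a.e. Since $u$ is strictly increasing and locally absolutely continuous, $A$ vanishes on a dense set. As $A$ is left-continuous, $A\equiv0$ and $\eta=0$.

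In all three cases the data in Lemma 2 depend only on the functions $\psi_\rho$. By Lemma 1 the thresholds therefore determine $P_t$. \quad$\Box$
\medskip

{\it Proof of the Proposition.} \ We approximate the model by finite chains. For these we solve the resolvent equation from the left, and show that the solutions lead to an entire function of minimal exponential type.

We may assume that $\Lambda=\{\rho_1,\rho_2,\dots\}$, and we write $\psi=\psi_{\rho_1}$. By (\ref{lap}) all $\psi_\rho$ are strictly increasing. The set $\Lambda$ violates the Blaschke condition, so
\begin{equation}\label{bl}
\mbox{a bounded analytic function on }\{\re\lambda>0\}\mbox{ that vanishes on }\Lambda\mbox{ is zero.}
\end{equation}
Let $\eta$ be a finite signed measure on $]l,b[$ that annihilates all $\psi_\rho$. Fix $a\in\,]l,b[$ and a continuous function $h$ on $]l,b]$ with $|h|\le1$ and $h=0$ on $]l,a]$. It suffices to prove that $\eta(h)=0$.
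\smallskip

\emph{Step 1. Finite chains.} For each $n$ choose a grid $l=x_0<x_1<\dots<x_N=b$ with two properties. It contains the points dividing $[a,b]$ into $2^n$ equal parts. Each of $\psi_{\rho_1},\dots,\psi_{\rho_n}$ oscillates by at most $n^{-2}$ on every $]x_{i-1},x_i]$. Let $\up x$ be the least grid point not smaller than $x$. Then $\up x\to x$ as $n\to\infty$. The point $x_0$ will be a cemetery, at which all functions are set to zero.

Define a semi-Markov chain $Z=Z^n$ on the grid, stopped at $b$. For $1\le i<N$ put $S=S_{x_i}$ and $\theta=(\tau^S_{x_{i+1}}-S)\wedge n^{-1}$. The duration of a step from $x_i$ and the next state have the joint law of $(\theta,\up{X_{S+\theta}})$ under the sub-probability $D^0_{S,S+\theta}\,\P(\,\cdot\mid S<\infty)$. The missing mass is assigned to $(n^{-1},x_0)$. From $x_0$ the chain steps to $x_0$ in time $n^{-1}$.

The chain stays at its state during each step. Steps have positive duration and the state space is finite, so there is no explosion. The chain moves up by at most one grid point at a time. Write $\P^x,\E^x$ for its law and expectation from $x$, and $H_z$ for the hitting time of $z$.

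Let $\rho\in\{\rho_1,\dots,\rho_n\}$. Without rounding, $e^{-\rho t}\psi_\rho(Z_t)$ would be a martingale along the step times, by (\ref{mart}). Rounding occurs only at the end of steps of length $n^{-1}$, and it raises $\psi_\rho$ by at most $n^{-2}$. So this process is a submartingale along the step times. In particular, an upward step has positive probability from each $x_i$, $1\le i<N$. For grid points $x_1\le x\le z$ we also get
$$
0\le\psi_\rho(z)\E^xe^{-\rho H_z}-\psi_\rho(x)\le n^{-2}\sum_{j\ge1}e^{-\rho j/n}\le\frac1{n\rho}.
$$
By (\ref{lap}), (\ref{bl}) and the compactness of $[0,\infty]$, for $l<x<z\le b$,
\begin{equation}\label{conv}
\mbox{the law of }H_{\up z}\mbox{ under }\P^{\up x}\mbox{ converges weakly on }[0,\infty]\mbox{ to }\pi_{x,z}.
\end{equation}
The function $\int\hat\pi_{x,b}(\lambda)\eta(dx)$ vanishes on $\Lambda$, and hence identically. Thus
\begin{equation}\label{zero}
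\int\E^{\up x}e^{-\lambda H_b}\,\eta(dx)\to0,\qquad\re\lambda>0 .
\end{equation}

\emph{Step 2. A growth bound.} For complex $|\lambda|\le n$ define $w=w_n(\lambda,\cdot)$ on the grid by $w(x_0)=w(x_1)=0$ and
\begin{equation}\label{rec}
w(x_i)=\E^{x_i}\big[e^{-\lambda\theta}w(Z_\theta)\big]-h(x_i)\,\E^{x_i}\!\int_0^\theta e^{-\lambda t}dt,\qquad1\le i<N,
\end{equation}
where $\theta$ is now the duration of the first step. Since $|\lambda\theta|\le1$, the coefficient of $w(x_{i+1})$ has positive real part. So (\ref{rec}) determines $w$ recursively, $w$ is analytic in $|\lambda|<n$, and $w=0$ at all grid points up to $a$. By (\ref{rec}),
\begin{equation}\label{wm}
e^{-\lambda t}w(Z_t)-\int_0^te^{-\lambda t'}h(Z_{t'})\,dt'
\end{equation}
is a martingale along the step times up to $H_b$.

Fix $1\le s\le R$ and put $\ell(t)=\min(1,st+R^2t^2)$. Let $|\lambda|\le R\le n$ and $\re\lambda\le s$. For $m\le n$ let $a=y_0<\dots<y_{2^m}=b$ be the equal partition, and put
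$$
W_i=\max_{x_j\le y_i}|w(x_j)|,\qquad\kappa_i=\E^{y_{i-1}}\ell(H_{y_i}).
$$
Start the chain at $y_{i-1}$ and take a grid point $z\in\,]y_{i-1},y_i]$. Let $\sigma$ be the first step time at which either $Z=z$ or the elapsed time is at least $1/R$. Then $\sigma\le\min(H_z,2/R)\le2\ell(H_z)$ and $|\lambda\sigma|\le2$.

On the event $B=\{H_z\le1/R\}$ we have $\sigma=H_z$. There also $\re e^{-\lambda H_z}\ge1-\ell(H_z)$, because $\re e^\zeta\ge0$ and $|e^\zeta-1-\zeta|\le|\zeta|^2$ for $|\zeta|\le1$. Off $B$ we have $\ell(H_z)=1$. Since $H_z\le H_{y_i}$, it follows that
$$
\re\E^{y_{i-1}}[e^{-\lambda\sigma};B]\ge1-\kappa_i,\qquad
\P^{y_{i-1}}(B^c)\le\kappa_i,\qquad\E^{y_{i-1}}\sigma\le2\kappa_i .
$$
The martingale (\ref{wm}) is bounded up to $\sigma$. Stopping it there gives
$$
(1-\kappa_i)|w(z)|\le W_{i-1}+e^2\kappa_iW_i+2e^2\kappa_i .
$$
Maximizing over $z$ and using $e^2<8$, we get $(1-9\kappa_i)(W_i+2)\le W_{i-1}+2$. As $W_0=0$,
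\begin{equation}\label{W}
\max_j|w(x_j)|\le2\exp\Big(18\sum_i\kappa_i\Big)\quad\mbox{provided all }\kappa_i\le1/18 .
\end{equation}

For fixed $m$, (\ref{conv}) gives $\kappa_i\to\int\ell\,d\pi_{y_{i-1},y_i}$ as $n\to\infty$. The measure $(1-e^{-\rho_1t})\pi_{y_{i-1},y_i}(dt)$ has mass $1-\psi(y_{i-1})/\psi(y_i)$. These masses tend to zero uniformly in $i$ as $m\to\infty$, and their sum is at most $\log(\psi(b)/\psi(a))$. Along a subsequence of $m$, the sums over $i$ of these measures therefore converge weakly on $[0,\infty]$ to a finite measure $M$. This measure does not depend on $s$ or $R$.

The function $\ell(t)/(1-e^{-\rho_1t})$ is continuous on $[0,\infty]$ if it is given the value $s/\rho_1$ at $0$. So the proviso in (\ref{W}) holds for large $m$ and then large $n$. Letting $n\to\infty$ and then $m\to\infty$, we obtain
\begin{equation}\label{K}
\limsup_{n\to\infty}\ \sup_{|\lambda|\le R,\ \re\lambda\le s}\ \max_j|w_n(\lambda,x_j)|\le2e^{18K(s,R)},
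\end{equation}
where
$$
K(s,R)=\int_{[0,\infty]}\frac{\min(1,st+R^2t^2)}{1-e^{-\rho_1t}}\,M(dt).
$$
For $s=1$, the integrand divided by $R$ is at most $\min(1,2t)/(1-e^{-\rho_1t})$, which is bounded. This quotient tends to zero as $R\to\infty$ at every $t\in[0,\infty]$, including $t=0$. Hence $K(1,R)=o(R)$.
\smallskip

\emph{Step 3. An entire function.} Put $F_n(\lambda)=\int w_n(\lambda,\up x)\,\eta(dx)$. By (\ref{K}) with $s=R$ and Montel's theorem, a subsequence of $F_n$ converges to an entire function $F$. We keep this subsequence from now on. By (\ref{K}) with $s=1$,
$$
|F(\lambda)|\le e^{o(|\lambda|)}\quad\mbox{as }|\lambda|\to\infty,\ \re\lambda\le1.
$$
For $\re\lambda>0$ the martingale (\ref{wm}) is bounded. Stopping it at $H_b$ gives
$$
w_n(\lambda,x)=w_n(\lambda,b)\,\E^xe^{-\lambda H_b}-G_n^\lambda h(x),\qquad
G^\lambda_nh(x)=\E^x\!\int_0^{H_b}e^{-\lambda t}h(Z_t)\,dt .
$$
By (\ref{zero}) and (\ref{K}),
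\begin{equation}\label{F}
F(\lambda)=-\lim_n\int G_n^\lambda h(\up x)\,\eta(dx),\qquad\re\lambda>0 .
\end{equation}
Thus $|F(\lambda)|\le\|\eta\|/\re\lambda$ in the right half-plane. In particular $F$ is bounded on the line $\re\lambda=1$. By the Phragm\'en--Lindel\"of theorem it is bounded to the left of this line as well. So $F$ is constant. It tends to zero as $\lambda\to+\infty$, and hence $F\equiv0$.
\smallskip

\emph{Step 4. Recovery of $h$.} Fix $x\in\,]l,b[$, a number $\varepsilon>0$ with $[x-\varepsilon,x+\varepsilon]\subset\,]l,b[$, and $z\in\,]x,x+\varepsilon[$. Let $d_n$ be the probability that the chain started at $\up x$ visits $[l,x-\varepsilon]$ before $\up z$. Since $\psi(Z)$ is a bounded submartingale along the step times,
$$
\psi(x)\le(1-d_n)\psi(\up z)+d_n\psi(x-\varepsilon).
$$
Let $\omega(\varepsilon)$ be the oscillation of $h$ on $[x-\varepsilon,x+\varepsilon]$. For real $\lambda>0$ and large $n$,
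$$
|\lambda G_n^\lambda h(\up x)-h(x)|\le\omega(\varepsilon)+2d_n+2\E^{\up x}e^{-\lambda H_{\up z}} .
$$
By (\ref{conv}), the upper limit in $n$ of the right side is at most
$$
\omega(\varepsilon)+2\,\frac{\psi(z)-\psi(x)}{\psi(x)-\psi(x-\varepsilon)}+2\hat\pi_{x,z}(\lambda).
$$
Let $\lambda\to\infty$, then $z\downarrow x$, then $\varepsilon\downarrow0$. Since $\pi_{x,z}$ has no mass at $0$, this shows that
$$
\lim_{\lambda\to\infty}\limsup_n|\lambda G_n^\lambda h(\up x)-h(x)|=0 .
$$
Finally, (\ref{F}), $F\equiv0$ and Fatou's lemma give, for every $\lambda>0$,
$$
|\eta(h)|\le\int\limsup_n|\lambda G_n^\lambda h(\up x)-h(x)|\ |\eta|(dx).
$$
The integrand is at most $2$. Letting $\lambda\to\infty$ gives $\eta(h)=0$. \quad$\Box$\\

{\bf 5. One-parameter families of stopping regions.}\quad One might try to avoid Theorem 1 by placing the threshold on some other signal than $X$. This amounts to choosing the stopping region from a totally ordered family. If the same family has to serve all costs and arbitrarily large rates, nothing is gained.

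By a \emph{region} we mean an optional set $A\subset[0,\infty[\,\times\Omega$ whose time sections are closed under decreasing limits. Put $\sigma_A^S=\inf\{t\ge S:\ (t,\omega)\in A\}$.
\medskip

{\sc Theorem 2.} {\it Let $X$ have no upward jumps, and let $\Lambda$ be unbounded with $\inf\Lambda>0$. Suppose that there are regions $A_{c,\rho}$, $c<r$, $\rho\in\Lambda$, totally ordered by inclusion, such that $\sigma^S_{A_{c,\rho}}$ is optimal in \emph{(\ref{prob})} and has finite value for every $S$. Then every $\rho\in\Lambda$ is a threshold rate. In particular, the model is Markov if $X$ and $D$ are continuous, or if $\sum_{\rho\in\Lambda}1/\rho=\infty$.}
\medskip

{\it Proof.} \ Inclusions involving $X$ are meant up to evanescent sets. The value of (\ref{prob}) is positive by (\ref{reg}). So $A_{c,\rho}$ is not evanescent, and $A_{c,\rho}\subset\{X>c\}$ by the optional section theorem.

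Fix $A=A_{c,\rho}$, and let $p$ be the largest $y\in[l,r[$ with $A\subset\{X\ge y\}$. Then $p\ge c$. Take $c'\in\,]p,r[$ and $\rho'\in\Lambda$ with $\rho'>\rho$, and put $A'=A_{c',\rho'}$. The inclusion $A\subset A'$ would contradict the choice of $p$. So $A'\subset A$, and $\sigma':=\sigma^S_{A'}\ge\sigma:=\sigma_A^S$.

We use first the optimality of $\sigma'$ for $(c',\rho')$, and then the optimality of immediate stopping at $\sigma$ for $(c,\rho)$:
\begin{align*}
(X_S-c')^+&\le\E_S\,D^{\rho'}_{S,\sigma'}(X_{\sigma'}-c')^+
\le\E_S\big[D^{\rho'}_{S,\sigma}\,\E_\sigma D^\rho_{\sigma,\sigma'}(X_{\sigma'}-c)^+\big]\\
&\le\E_S\,D^{\rho'}_{S,\sigma}(X_\sigma-c)^+ .
\end{align*}
On $\{\sigma>S\}$ the last expression tends to zero as $\rho'\to\infty$, by dominated convergence. Letting $c'\downarrow p$, we get $\sigma=S$ on $\{X_S>p\}$. Applying this at rational times and using right continuity gives
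$$
\{X>p\}\subset A\subset\{X\ge p\}.
$$
On $\{X_S>p\}$ we have $\tau_p^S=\sigma$. On $\{X_S\le p\}$ we have $\tau_p^S\le\sigma$. There $X$ equals $p$ at both times, when they are finite, because it has no upward jumps. Since $D$ is a supermartingale, $\tau_p^S$ is at least as good as $\sigma$. So $\rho$ is a threshold rate. The last assertion follows from Theorem 1. \quad$\Box$
\medskip

{\bf Corollary.} {\it Let $Y$ be a diffusion in a domain of $\R^d$ with continuous coefficients and generator $\L$. Let $g\in C^2$, $X=g(Y)$ and $D\equiv1$. Suppose that, for every initial law, $X$ takes values in $\I$, satisfies \emph{(\ref{reg})}, and either has two threshold rates or satisfies the hypothesis of Theorem~2. Then $\L g$ and $\L(g^2)-2g\L g$ are functions of $g$.}
\medskip

{\it Proof.} \ If $g(y)=g(y')$, start $Y$ from a law that charges both points. By (\ref{markov}) with $S=0$, the variable $g(Y_t)$ has the same law from $y$ as from $y'$. Differentiating at $t=0$ gives $\L(f\circ g)(y)=\L(f\circ g)(y')$ for all $f\in C_c^2$. The values of $f'$ and $f''$ at $g(y)$ are arbitrary, and the assertion follows. \quad$\Box$
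\medskip

For Brownian motion the conclusion says that $\Delta g$ and $|\nabla g|^2$ are functions of $g$, so $g$ is isoparametric. By the theorem of Levi-Civita and Segre \cite[Chapter 3]{CR}, its regular level sets consist of pieces of hyperplanes, spheres or spherical cylinders.\\

{\bf 6. Sharpness of the conditions.}\quad In each example $\I=\R$ and $X_0=0$. A fair $\F_0$-measurable coin selects one of two different L\'evy models. Condition (\ref{reg}) holds, and (\ref{markov}) fails at $S=0$.

In Examples 1--3 there are no upward jumps, and $D^\rho_{0,t}e^{\beta X_t}$ is a martingale with the same $\beta>0$ for both outcomes of the coin. Optional stopping then gives (\ref{psi}) with $\psi(x)=e^{\beta x}$. By Lemma 1, $\rho$ is a threshold rate.
\medskip

{\bf Example 1} (one rate, continuous paths). Let $D\equiv1$ and $X_t=(\rho-\frac12\sigma^2)t+\sigma W_t$, where $W$ is a Wiener process and the coin chooses $\sigma\in\{1,2\}$. Here $\beta=1$.
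\medskip

{\bf Example 2} (two rates, continuous $X$ and $D$). Given $\rho_1,\rho_2$, put $\beta_i=\rho_i+1$ and
$$
X_t=\big(1-\tfrac12\sigma^2(\beta_1+\beta_2)\big)t+\sigma W_t,\qquad
D_t=\exp\big(-(1-\tfrac12\sigma^2\beta_1\beta_2)t\big).
$$
The coin chooses between two positive values of $\sigma$ with $\sigma^2\beta_1\beta_2\le2$. Then $D$ is nonincreasing, and $D^{\rho_i}_{0,t}e^{\beta_iX_t}$ is a martingale for $i=1,2$.
\medskip

{\bf Example 3} (downward jumps, $\sum_{\rho\in\Lambda}1/\rho<\infty$). Let $D\equiv1$. The first process has drift $2$ and makes downward jumps of size $x$ with intensity $e^{-x}dx$. Its Laplace exponent is $\varkappa(\beta)=2\beta-\beta/(1+\beta)$. The positive root $\beta_\rho$ of $\varkappa(\beta)=\rho$ is at least $\rho/2$, so $\sum1/\beta_\rho<\infty$. Hence
$$
\hat f(\zeta)=\frac1{(\zeta+3)^2}\prod_{\beta\in\{0\}\cup\{\beta_\rho:\,\rho\in\Lambda\}}\frac{\beta-\zeta}{\beta+4+\zeta}
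$$
is analytic and not identically zero in $\re\zeta>-2$, and $|\hat f(\zeta)|\le|\zeta+3|^{-2}$ there. Inversion along $\re\zeta=-1$ shows that $\hat f$ is the Laplace transform of a real function $f\not\equiv0$ on $[0,\infty[$ with $|f(x)|\le e^{-x}/4$.

The second process has drift $2$ and jump intensity $(e^{-x}+f(x))dx$. Its exponent is $\varkappa(\beta)+\hat f(\beta)-\hat f(0)$, which equals $\rho$ at $\beta_\rho$ for every $\rho\in\Lambda$.
\medskip

{\bf Example 4} (upward jumps, all rates). Let $D\equiv1$, let $Y$ be a compensated Poisson process, and let the coin choose $X=Y$ or $X=-Y$. For a L\'evy process with bounded jumps and $\rho>0$, the threshold $c+\E\sup_{t\le T}X_t$ is optimal in (\ref{prob}), where $T$ is an independent exponential time of rate $\rho$ \cite{KS}. By time reversal, $Y_T-\sup_{t\le T}Y_t$ has the law of $\inf_{t\le T}Y_t$. Since $\E Y_T=0$,
$$
\E\sup_{t\le T}Y_t=\E\sup_{t\le T}(-Y_t).
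$$
The two processes have the same optimal threshold for every $c$ and every $\rho$. So every $\rho>0$ is a threshold rate of the mixture.
\medskip

These failures do not come from using too large a filtration. In Examples 1, 2 and 4 the coin can be read from any initial piece of the path. In Example 3 one can dispense with the coin and switch from the first process to the second at time $1$.

\end{document}
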